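# Dilated Geometric Rounding: Near-Optimal Padded Decompositions and Metric Ramsey Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give approximation algorithms that compete with the best padded decompositions of a given $n$-point metric space. At one scale, we obtain half of the optimal padding radius with no loss in the cluster radius or the padding probability. The factor 2 is optimal unless P = NP. When a point must be padded at any number of prescribed scales at once, we obtain the same guarantee with the factor 8.

This yields a constant-factor approximation for the metric Ramsey problem in ultrametrics. If some $s$ points embed into an ultrametric with distortion $D$, a deterministic polynomial-time algorithm finds at least $s$ points that embed with distortion at most $16D+8$. We also prove an amplification theorem. If a random subset of ultrametric distortion at most $D$ contains each point with probability at least $p$, then for every $t\in(0,1]$ a random subset of distortion $O(D/t)$ contains each point with probability at least $p^t$. The nonlinear Dvoretzky theorem of Mendel and Naor is the case $D=1$, $p=1/n$.

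**Keywords:** approximation algorithm; randomized rounding; padded decomposition; metric Ramsey theory; ultrametric.

## 1. Introduction

Most guarantees for decompositions and embeddings of finite metric spaces are *absolute*. They hold for a whole family of metrics and are tight on its worst member. A *relative* guarantee compares the output with the best solution for the given input. Krauthgamer and Roughgarden [9] initiated the study of relative guarantees for metric decompositions. They treat cluster centers as labels and round a linear program by the method of Kleinberg and Tardos [8].

Ge, He, Ye and Zhang [7] introduced the *geometric rounding*, which rounds many points of a simplex against one random vector. With it they recover the factor 2 of [9] for separating decompositions. For padded decompositions they obtain only $O(n)$, and they conjecture that a modified geometric rounding achieves a constant.

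The difficulty is visible in their analysis. The probability that all points of a ball receive the same label is at least a ratio: the sum of the coordinatewise minima of their label vectors, over the sum of the coordinatewise maxima. The natural relaxation controls the numerator. The denominator can be large, because a ball that is not padded may be shattered into many clusters.

In this paper we *dilate* the label vectors before rounding them. The numerator and the denominator are then controlled by one increasing function at two radii. We also chain the relaxations of different scales, so that the denominator at one scale is the numerator at the next. The success probabilities telescope, and the number of scales disappears from the guarantee.

Several ingredients come from earlier work. The one-scale relaxation is essentially that of [9], whose algorithm also enlarges clusters by half the padding radius. The random radius is due to Calinescu, Karloff and Rabani [3]. Telescoping products of ball volumes drive the absolute bounds of Fakcharoenphol, Rao and Talwar [6] and of Mendel and Naor [11]. Conroy and Filtser [5] turn sparse covers into padded decompositions, and our Theorem 3(b) is a fractional form of their reduction. The main new step is to replace ball volumes by variables of a linear program. These variables represent the probability that a point lies near the unknown optimal set.

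**The Padded Decomposition Problem.** Let $(X,d)$ be a metric space with $n\ge2$ points. Write $B(v,r)=\{v\}\cup\{u:d(u,v)<r\}$. A partition of $X$ is *$\Delta$-bounded* if every cluster lies within distance $\Delta$ of some point of $X$, called its center. A point $v$ is *$r$-padded* if $B(v,r)$ lies in one cluster. A random partition is *$(r,q)$-padded* if each $v$ is $r$-padded with probability at least $q_v$. Given $\Delta$ and $q$, the problem is to maximize $r$ over $\Delta$-bounded random partitions.

The algorithm of [9] is a bicriteria approximation that loses constant factors in both $r$ and $q$. We lose a factor 2 in $r$ and nothing else (Theorem 7). Below the factor 2, a polynomial loss in $q$ is unavoidable unless P = NP (Theorem 9). This answers the question of [7] in the sense that a geometric rounding attains the optimal constant. We do not analyze the particular modification proposed there.

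**The Simultaneous Padding Problem.** Here we are given $N$ pairs $(r_i,\Delta_i)$ and seek one $\Delta_i$-bounded partition for each. A point counts only if it is $r_i$-padded in the $i$th partition for every $i$. Solving the scales separately guarantees probability only $q_v^N$, whereas an optimal solution may correlate them. We keep the full probability $q_v$ and all the bounds $\Delta_i$, and lose a factor 8 in the radii (Theorem 8).

**The Metric Ramsey Problem.** The *ultrametric distortion* of $S\subseteq X$ is the least $D\ge 1$ for which some ultrametric $U$ on $S$ satisfies $d\le U\le Dd$. The search for large well-embeddable subsets goes back to Bourgain, Figiel and Milman [2], and ultrametrics became its central target in the work of Bartal, Linial, Mendel and Naor [1]. Every metric has a subset of size $n^{1-t}$ and ultrametric distortion $O(1/t)$ [11, 13], and this is tight in the worst case [1].

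We consider the optimization problem: given $s$, find $s$ points of least ultrametric distortion. For $s\le n/2$, the absolute bound gives an $O(\log n)$-approximation. The related relative guarantees that we know remove more outliers than the optimum does. Sidiropoulos, Wang and Wang [14] remove three times as many for isometric and additive-error embeddings. For *expected* distortion, Munagala, Sankar and Taylor [12] give a constant-factor approximation without outliers. Chawla, Filtser, Sheridan and Trachtenberg [4] remove $O(k\log k)$ outliers when $k$ suffice.

We give a deterministic 24-approximation that loses no points, for every $s$ (Theorem 11). To our knowledge it is the first constant-factor approximation for this problem. The same rounding proves the amplification theorem (Theorem 13). That theorem contains the bounds of [6] and [11], up to constants, as the case of a random singleton.

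*Table 1: Approximation factors in the padding radius or the distortion.*

| Problem | Earlier guarantee | This paper | Lower bound if P ≠ NP |
|---|---|---|---|
| Padded decomposition | $O(1)$, with a loss in probability [9] | 2, no loss in probability | 2 |
| Simultaneous padding | none known to us | 8, no loss in probability | 2 |
| Least distortion of $s$ points | $O(\log n)$ for $s\le n/2$ [11] | 24, no loss in size | 2 |

Section 2 describes and analyzes the rounding. Section 3 treats padded decompositions at one or many scales, and Section 4 treats the metric Ramsey problem. Section 5 lists some questions that remain. All inputs are rational. As usual, the randomized algorithms may sample uniform and exponential variables exactly.

## 2. The Dilated Geometric Rounding Algorithm

The labels are the points $c\in X$, viewed as possible centers. For $r>0$ and $\Delta\ge0$, a *fractional $(r,\Delta)$-padding* is a pair $(y,x)$ of nonnegative arrays indexed by $X\times X$ such that

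$$y_{v,c}\le x_{u,c}\qquad \forall\, v,c\in X,\ u\in B(v,r),\tag{1}$$

$$x_{u,c}=0\qquad\text{whenever } d(u,c)>\Delta.\tag{2}$$

Its *ratio* at $v$ is

$$\pi_v=\frac{\sum_c y_{v,c}}{\sum_c x_{v,c}},$$

with $\pi_v=0$ if the numerator vanishes. Taking $u=v$ in (1) shows that $\pi_v\le1$. We do not require the rows to sum to one, and Section 3 depends on this freedom.

**Algorithm: Dilated Geometric Rounding (DGR), with radius $\rho\in(0,r)$.**

1. For all $u,c\in X$, set $z_{u,c}(\rho)=\max_{v\in B(u,\rho)}y_{v,c}$.
2. Draw independent unit-exponential variables $a_c$, $c\in X$.
3. If the vector $z_u(\rho)$ is nonzero, give $u$ the label $c$ that minimizes $a_c/z_{u,c}(\rho)$, where $a/0=\infty$.
4. Points with the same label form a cluster. Every unlabeled point forms a singleton.

**Remark:** By Lemma 1 of [7], Steps 2 and 3 are exactly the geometric rounding of the vectors $z_u(\rho)$ after each is scaled into the simplex.

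### 2.1 Analysis of the Dilated Geometric Rounding

The first lemma is the calculation in the proof of Theorem 15 of [7], stated for unnormalized vectors.

**Lemma 1.** *Let $A\subseteq X$ be nonempty. Let $\ell\neq0$ and $h$ be nonnegative vectors with $\ell\le z_u(\rho)\le h$ coordinatewise for all $u\in A$. Then all points of $A$ receive the same label with probability at least $\sum_c\ell_c/\sum_c h_c$.*

*Proof.* For $c$ with $\ell_c>0$, consider the event that $a_c/\ell_c<a_{c'}/h_{c'}$ for every $c'\ne c$. On this event every point of $A$ receives the label $c$, so the events for different $c$ are disjoint. The variables being compared are independent exponentials with rates $\ell_c$ and $h_{c'}$. Hence the event has probability
$$\frac{\ell_c}{\ell_c+\sum_{c'\ne c}h_{c'}}\ \ge\ \frac{\ell_c}{\sum_{c'}h_{c'}}.$$
Summing over $c$ proves the lemma. □

Define $z_{v,c}(\rho)$ by the formula of Step 1 for all $\rho\in[0,r]$, and let $M_v(\rho)=\sum_c z_{v,c}(\rho)$. The function $M_v$ is nondecreasing. By (1) we have $z_{v,c}(r)\le x_{v,c}$, so

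$$M_v(0)=\sum_c y_{v,c},\qquad M_v(r)\le\sum_c x_{v,c}.\tag{3}$$

**Lemma 2.** *The output of DGR is $\Delta$-bounded. If $\pi_v>0$ and $0<\sigma\le\min\{\rho,r-\rho\}$, then $v$ is $\sigma$-padded with probability at least $M_v(\rho-\sigma)/M_v(\rho+\sigma)$.*

*Proof.* If $u$ receives the label $c$, then $0<z_{u,c}(\rho)\le x_{u,c}$. So $d(u,c)\le\Delta$ by (2).

For $u\in B(v,\sigma)$, the triangle inequality gives
$$B(v,\rho-\sigma)\subseteq B(u,\rho)\subseteq B(v,\rho+\sigma).$$
Therefore $z_v(\rho-\sigma)\le z_u(\rho)\le z_v(\rho+\sigma)$. Apply Lemma 1 with $A=B(v,\sigma)$. □

**Theorem 3.** *Let $(y,x)$ be a fractional $(r,\Delta)$-padding.*

*(a) If $\rho=r/2$, then every $v$ is $(r/2)$-padded with probability at least $\pi_v$.*

*(b) If $\rho$ is uniform in $[r/4,3r/4]$, then for every $v$ and every $t\in(0,1]$, the point $v$ is $(tr/4)$-padded with probability at least $\pi_v^{\,t}$.*

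*Proof.* We may assume $\pi_v>0$. Part (a) follows from Lemma 2 with $\sigma=r/2$ and from (3).

For (b), let $\sigma=tr/4$ and $\varphi=\ln M_v$. Since $\varphi$ is nondecreasing on $[0,r]$,
$$\int_{r/4}^{3r/4}\big(\varphi(\rho+\sigma)-\varphi(\rho-\sigma)\big)\,d\rho=\int_{3r/4-\sigma}^{3r/4+\sigma}\varphi-\int_{r/4-\sigma}^{r/4+\sigma}\varphi\ \le\ 2\sigma\big(\varphi(r)-\varphi(0)\big).$$
By (3), the right side is at most $2\sigma\ln(1/\pi_v)$. Dividing by $r/2$ shows that the expectation of $\varphi(\rho+\sigma)-\varphi(\rho-\sigma)$ is at most $t\ln(1/\pi_v)$. Lemma 2 and Jensen's inequality then bound the padding probability from below by
$$E\big[e^{\varphi(\rho-\sigma)-\varphi(\rho+\sigma)}\big]\ \ge\ \pi_v^{\,t}.\qquad\square$$

**Remark:** Suppose that a family of sets, each of radius at most $\Delta$, has a member containing each ball $B(v,r)$ and covers no point more than $k$ times. Let $y_{v,c}$ count the members with center $c$ that contain $B(v,r)$, and let $x_{u,c}$ count those that contain $u$. Then $\pi_v\ge1/k$, and Theorem 3(b) gives the reduction of [5] up to constants.

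### 2.2 A Deterministic Version

The guarantee of Theorem 3(a) can be met deterministically for any given weights. We use the threshold step of [8] and choose each threshold greedily. For a set $C$, write $B(C,\rho)=\bigcup_{v\in C}B(v,\rho)$.

**Lemma 4.** *Given a fractional $(r,\Delta)$-padding and weights $\omega_v\ge0$, one can find in polynomial time a set $A\subseteq X$ and a $\Delta$-bounded partition with the following properties.*

1. *$\sum_{v\in A}\omega_v\ge\sum_{v\in X}\omega_v\pi_v$.*
2. *Every point of $A$ is $(r/2)$-padded.*
3. *Two points of $A$ in different clusters are at distance at least $r$.*

*Proof.* We maintain a set $W$, initially $\{v:\pi_v>0\}$. For a label $c$ and a threshold $\theta\ge0$, put
$$C(c,\theta)=\{v\in W:y_{v,c}>\theta\},\qquad R(c,\theta)=\{v\in W:x_{v,c}>\theta\}.$$
By (1), $C(c,\theta)\subseteq R(c,\theta)$. By the definition of $\pi_v$,
$$\sum_c\int_0^\infty\Big(\sum_{v\in C(c,\theta)}\omega_v-\sum_{v\in R(c,\theta)}\omega_v\pi_v\Big)d\theta=\sum_{v\in W}\omega_v\Big(\sum_c y_{v,c}-\pi_v\sum_c x_{v,c}\Big)=0.$$

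The integrand vanishes when $R(c,\theta)$ is empty. While $W\neq\emptyset$, the pairs $(c,\theta)$ with $R(c,\theta)\ne\emptyset$ have positive measure. So one of these pairs has a nonnegative integrand. We can find it by trying $\theta=0$ and all entries of $x$ and $y$. Record the set $C(c,\theta)$, delete $R(c,\theta)$ from $W$, and repeat. After at most $n$ steps, $W$ is empty.

Let $A$ be the union of the recorded sets. They are disjoint, and summing the inequalities of the steps gives property 1.

Suppose that $v$ is recorded in the step $(c,\theta)$ and $v'$ in a later step. Then $x_{v',c}\le\theta<y_{v,c}$, so $d(v,v')\ge r$ by (1). Hence the sets $B(C,r/2)$, for the recorded sets $C$, are pairwise disjoint. If $C$ was recorded with the label $c$, every $u\in B(C,r/2)$ has $x_{u,c}>0$ by (1), and thus $d(u,c)\le\Delta$. Take the nonempty sets $B(C,r/2)$ as clusters and make all other points singletons. This partition is $\Delta$-bounded and has properties 2 and 3. □

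## 3. The Padded Decomposition and Simultaneous Padding Problems

Fix radii $0=r_0<r_1<\dots<r_N$ and bounds $\Delta_1,\dots,\Delta_N$, and let $g_i=r_i-r_{i-1}$. A *solution* is a sequence of partitions $P_1,\dots,P_N$ in which $P_i$ is $\Delta_i$-bounded. Its *core* is the set of points that are $r_i$-padded in $P_i$ for every $i$.

Our relaxation has variables $y^i,x^i$ for $1\le i\le N$ and $m_{v,i}$ for $v\in X$, $0\le i\le N$. Its constraints are

$$
\begin{aligned}
&(y^i,x^i)\text{ is a fractional }(g_i,\Delta_i)\text{-padding}, &&\forall\, i\ge1,\\
&\sum_c y^i_{v,c}=m_{v,i-1},\qquad \sum_c x^i_{v,c}=m_{v,i}, &&\forall\, v\in X,\ i\ge 1,\\
&m_{v,N}\le1, &&\forall\, v\in X.
\end{aligned}\tag{4}
$$

This is a linear system of polynomial size. The variable $m_{v,i}$ stands for the probability that $v$ is within distance $r_i$ of the core.

**Lemma 5.** *For every random solution, system (4) has a feasible point in which $m_{v,0}$ is the probability that $v$ belongs to the core.*

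*Proof.* By convexity it suffices to consider one solution. Let $S$ be its core. Fix a center for each cluster, and let $c_i(u)$ be the center of the cluster of $u$ in $P_i$. Define
$$m_{u,i}=\mathbf 1[u\in B(S,r_i)],\qquad y^i_{u,c}=m_{u,i-1}\mathbf 1[c_i(u)=c],\qquad x^i_{u,c}=m_{u,i}\mathbf 1[c_i(u)=c].$$
Then $m_{v,0}=\mathbf 1[v\in S]$, and every constraint other than (1) is immediate.

To check (1), suppose that $y^i_{v,c}=1$ and $u\in B(v,g_i)$. There is $w\in S$ with $v\in B(w,r_{i-1})$. Both $u$ and $v$ then lie in $B(w,r_i)$, so $m_{u,i}=1$. Since $w$ is $r_i$-padded in $P_i$, we also have $c_i(u)=c_i(v)=c$. Thus $x^i_{u,c}=1$. □

Let $\pi^i_v$ be the ratio of $(y^i,x^i)$ at $v$, and write $p_v=m_{v,0}$. By (1), $m_{v,i}$ is nondecreasing in $i$. So if $p_v>0$, the ratios telescope:

$$\prod_{i=1}^N\pi^i_v=\prod_{i=1}^N\frac{m_{v,i-1}}{m_{v,i}}=\frac{m_{v,0}}{m_{v,N}}\ \ge\ p_v.\tag{5}$$

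The inequality $\prod_i\pi_v^i\ge p_v$ is trivial if $p_v=0$.

**Theorem 6.** *Given a feasible point of (4), each of the following can be done in polynomial time. All the partitions $P_i$ below are $\Delta_i$-bounded.*

*(a) Sample $P_1,\dots,P_N$ so that each $v$ is $(g_i/2)$-padded in $P_i$ for all $i$ with probability at least $p_v$.*

*(b) Sample $P_1,\dots,P_N$ so that, for each $v$ and each $t\in(0,1]$, the point $v$ is $(tg_i/4)$-padded in $P_i$ for all $i$ with probability at least $p_v^{\,t}$.*

*(c) Given weights $w_v\ge0$, find deterministically $P_1,\dots,P_N$ and a set $S$ with $\sum_{v\in S}w_v\ge\sum_v w_vp_v$. For every $i$, all points of $S$ are $(g_i/2)$-padded in $P_i$, and points of $S$ in different clusters of $P_i$ are at distance at least $g_i$.*

*Proof.* For (a) and (b), run DGR independently on the $N$ fractional paddings, with the radii chosen as in Theorem 3. The probabilities multiply, and (5) gives the claims.

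For (c), let $S_0=X$. In step $i$, apply Lemma 4 to $(y^i,x^i)$ with the weights
$$\omega_v=w_v\,\mathbf 1[v\in S_{i-1}]\prod_{j>i}\pi^j_v.$$
This gives a partition $P_i$ and a set $A_i$. Put $S_i=S_{i-1}\cap A_i$. Property 1 of Lemma 4 says that
$$\Phi_i=\sum_{v\in S_i}w_v\prod_{j>i}\pi_v^j$$
satisfies $\Phi_i\ge\Phi_{i-1}$. By (5), $\Phi_0\ge\sum_vw_vp_v$, and $\Phi_N$ is the weight of $S_N$. Take $S=S_N$. The remaining claims are properties 2 and 3 of Lemma 4. □

### 3.1 Approximation Guarantees

**Theorem 7.** *Given $\Delta$ and $(q_v)_{v\in X}$, let $r^*$ be the largest $r$ for which a $\Delta$-bounded $(r,q)$-padded random partition exists. One can sample in polynomial time a $\Delta$-bounded random partition that is $(r^*/2,q)$-padded. One can also sample one that is $(tr^*/4,q^t)$-padded for all $t\in(0,1]$ at once.*

*Proof.* The problem is trivial, with $r^*=\infty$, if $\{X\}$ is $\Delta$-bounded or all $q_v$ vanish. Otherwise no radius larger than the diameter is feasible. The balls $B(v,r)$ change only when $r$ passes a distance of $X$, so $r^*$ is one of these distances.

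Take $N=1$. Let $r_1$ be the largest distance for which (4) is feasible together with the constraints $m_{v,0}\ge q_v$. Lemma 5 gives $r_1\ge r^*$. Since $g_1=r_1$, parts (a) and (b) of Theorem 6 complete the proof. □

**Theorem 8.** *Let $(r_1,\Delta_1),\dots,(r_N,\Delta_N)$ be arbitrary pairs with $r_i>0$. Suppose that some random solution has each $v$ in its core with probability at least $q_v$. Then one can sample in polynomial time $\Delta_i$-bounded partitions $P_i$ such that each $v$ is $(r_i/8)$-padded in $P_i$ for all $i$ with probability at least $q_v$.*

*Proof.* Round each $r_i$ down to a power of two, say $r_i'$. Among the pairs with the same rounded radius, keep one with the smallest $\Delta_i$. These changes can only enlarge the core of a solution. By Lemma 5, system (4) for the reduced list is feasible with $m_{v,0}\ge q_v$.

Every gap in the reduced list is at least half of the corresponding radius. Theorem 6(a) therefore gives the padding radii $r_i'/4>r_i/8$. For each discarded pair, use the partition of the kept pair with the same rounded radius. □

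### 3.2 The Factor 2 Is Optimal

The fractional chromatic number $\chi_f(G)$ of a graph is the least $k$ such that some random independent set contains every vertex with probability at least $1/k$. Lund and Yannakakis [10] prove that, for some $\gamma>0$, it cannot be approximated in polynomial time within a factor $\nu^\gamma$ on $\nu$-vertex graphs unless P = NP.

**Theorem 9.** *There is $\delta>0$ such that the following holds for every fixed $\varepsilon\in(0,1)$ unless P = NP. No polynomial-time algorithm, given $(X,d)$, $\Delta$, $r$ and a probability $q$ common to all points, distinguishes between these two cases:*

- *some $\Delta$-bounded random partition is $(r,q)$-padded;*
- *no $\Delta$-bounded random partition is $\big(r/(2-\varepsilon),\,qn^{-\delta}\big)$-padded.*

*Proof.* Let $G=(V,E)$ have $\nu$ vertices, and fix a rational $\Delta$ with $2-\varepsilon<\Delta<2$. The points of $X$ are the vertices $v\in V$, a copy $v'$ of each vertex, the edges $e\in E$, and one more point $o$. Link $v$ to $v'$, and $v$ to each incident $e$, with length 1. Link $o$ to every point of $V\cup E$ with length $\Delta$. Let $d$ be the shortest-path metric. Then $n=O(\nu^2)$.

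A path of two or more links has length at least $2>\Delta$. Hence no cluster of a $\Delta$-bounded partition contains two of the copies $v'$. For $1<\rho\le\Delta$, the ball $B(u,\rho)$ consists of $u$ and the points linked to it with length 1.

Fix $\rho\in(1,\Delta]$. If both ends of an edge $e=uv$ were $\rho$-padded, the cluster of $e$ would contain $u'$ and $v'$. So the $\rho$-padded vertices form an independent set, and the common padding probability is at most $1/\chi_f(G)$.

Conversely, for an independent set $I$, the disjoint clusters $B(v,\Delta)$, $v\in I$, pad $v$ and $v'$ for every $v\in I$. The single cluster $\{o\}\cup V\cup E$ pads $o$ and every $e\in E$. Complete both partitions by singletons. Use the second with probability $1/(\chi_f(G)+1)$, and otherwise use the first with an optimal random independent set. Every point is then $\Delta$-padded with probability at least $1/(\chi_f(G)+1)$.

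Run a distinguishing algorithm with $r=\Delta$ and $q=1/(j+1)$ for $j=1,\dots,\nu$. Let $j^*$ be the first value on which it reports the first case. By the last paragraph, $j^*\le\lceil\chi_f(G)\rceil$. Since $r/(2-\varepsilon)\in(1,\Delta]$, we also have $\chi_f(G)\le(j^*+1)n^{\delta}$. This approximates $\chi_f(G)$ within $O(\nu^{2\delta})$, which contradicts [10] for $\delta=\gamma/3$. □

## 4. The Metric Ramsey Problem

Scale $d$ so that the smallest distance is 1, and let $N\ge1$ be the least integer with $2^N\ge\operatorname{diam}X$. For $D\ge1$, let LP($D$) be system (4) with

$$r_i=2^i,\qquad \Delta_i=(2D+1)2^i\qquad(1\le i\le N).$$

Note that $g_i\ge2^{i-1}$ for all $i$, and that $N$ is polynomial in the input size. The feasible region of LP($D$) grows with $D$. It changes only when some $\Delta_i$ reaches a distance of $X$. Hence the least $D\ge1$ for which LP($D$) meets given linear requirements can be found by solving polynomially many linear programs.

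Given a solution $P_1,\dots,P_N$ and points $u\ne v$, let $i(u,v)$ be the largest $i$ such that $P_i$ separates $u$ from $v$. Put $i(u,v)=0$ if there is no such $i$. Define

$$U(u,v)=(2D+1)\,2^{\,i(u,v)+2},\qquad U(v,v)=0.\tag{6}$$

**Lemma 10.** *(a) If a random set $S$ always has ultrametric distortion at most $D$, then LP($D$) has a feasible point with $m_{v,0}\ge\Pr(v\in S)$ for all $v$.*

*(b) For every solution, (6) defines an ultrametric on $X$ with $U\ge d$.*

*Proof.* (a) Fix a value of $S$ and an ultrametric $U_S$ on it with $d\le U_S\le Dd$. For each $i$, join two points of $S$ when their distance is less than $2^{i+1}$. By the ultrametric inequality, any two points in one component $K$ of this graph satisfy $d\le U_S\le D2^{i+1}$.

The sets $B(K,2^i)$ are pairwise disjoint. Each lies within distance $D2^{i+1}+2^i=\Delta_i$ of any point of $K$. Together with singletons they form a $\Delta_i$-bounded partition in which all points of $S$ are $2^i$-padded. So $S$ is contained in the core of a solution, and Lemma 5 applies.

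(b) A partition that separates $u$ from $w$ separates any third point $v$ from one of them. Thus $i(u,w)\le\max\{i(u,v),i(v,w)\}$, and $U$ is an ultrametric.

Let $i=i(u,v)$. If $i<N$, then $u$ and $v$ share a cluster of $P_{i+1}$, so $d(u,v)\le2\Delta_{i+1}=U(u,v)$. If $i=N$, then $U(u,v)\ge\operatorname{diam}X$. □

### 4.1 Finding a Large Subset

**Theorem 11.** *There is a deterministic polynomial-time algorithm that, given $(X,d)$, weights $w_v\ge0$ and $D\ge1$, finds a subset of ultrametric distortion at most $16D+8$. Its weight is at least that of every subset of ultrametric distortion at most $D$.*

*Consequently, given $s\le n$, one can find $s$ points whose ultrametric distortion is at most 24 times the least possible.*

*Proof.* Maximize $\sum_vw_vm_{v,0}$ over LP($D$). By Lemma 10(a), the optimum is at least the weight of every subset of distortion at most $D$. Theorem 6(c) gives partitions and a set $S$ of at least this weight.

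Let $u,v\in S$ be distinct, and put $i=i(u,v)$. If $i\ge1$, then $d(u,v)\ge g_i\ge2^{i-1}$. If $i=0$, then $d(u,v)\ge1>2^{i-1}$. With Lemma 10(b), this gives
$$d(u,v)\le U(u,v)=8(2D+1)2^{i-1}\le(16D+8)\,d(u,v).$$

For the last statement, use unit weights and the least $D\ge1$ for which the optimum of LP($D$) is at least $s$. This $D$ is at most the optimal distortion, and $16D+8\le24D$. Keep any $s$ points of the output. □

Some loss in distortion is necessary, even if most of the points may be given up.

**Theorem 12.** *Let $\varepsilon\in(0,1/2)$ be fixed. Unless P = NP, no polynomial-time algorithm finds a set of at least $s\,n^{-1/2+\varepsilon}$ points of ultrametric distortion less than 2 in every metric that has $s$ points of ultrametric distortion 1.*

*Proof.* Let $G$ be a graph with $\nu$ vertices and independence number $\alpha$. Let $X$ consist of $\nu$ copies of each vertex, so that $n=\nu^2$. Copies of adjacent vertices are at distance 1, and all other pairs are at distance 2. The copies of a maximum independent set form an equilateral set of size $s=\alpha\nu$.

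Let $S$ have distortion less than 2, and let $I$ be the set of vertices with at least two copies in $S$. If two vertices of $I$ were adjacent, $S$ would contain a triangle with sides $1,1,2$, which has distortion 2. So $I$ is independent, and $|S|\le(|I|+1)\nu$.

An algorithm as in the statement, run for every $s$ if it needs this parameter, would give $|I|+1\ge\alpha\nu^{-1+2\varepsilon}$. It would thus approximate $\alpha$ within $2\nu^{1-2\varepsilon}$. Zuckerman [15] proves that approximation within $\nu^{1-\eta}$ is NP-hard for every $\eta>0$. □

### 4.2 Amplification

A smaller padding radius is attained with a higher probability. The next theorem applies this to all scales together, and one random ultrametric serves every value of $t$.

**Theorem 13.** *Let $D\ge1$ and $(p_v)_{v\in X}$ be given. Suppose that some random set $S$ always has ultrametric distortion at most $D$ and satisfies $\Pr(v\in S)\ge p_v$ for all $v$. Then one can sample in polynomial time, without access to $S$, an ultrametric $U\ge d$ on all of $X$ with the following properties.*

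*(a) For every $v$ and every $t\in(0,1]$,*
$$\Pr\Big(U(u,v)\le\frac{96D}{t}\,d(u,v)\ \text{ for all }u\in X\Big)\ \ge\ p_v^{\,t}.$$

*(b) For all $u,v$ with $p_v>0$,*
$$E[U(u,v)]\le96D\Big(1+\ln\frac1{p_v}\Big)d(u,v).$$

*Proof.* By Lemma 10(a), we can find a point of LP($D$) with $m_{v,0}\ge p_v$ for all $v$. The proof uses nothing else about $S$. Sample the partitions as in Theorem 6(b), and define $U$ by (6).

(a) With probability at least $p_v^t$, the point $v$ is $t2^{i-3}$-padded in $P_i$ for every $i$. On this event, let $u\ne v$ and $i=i(u,v)$. Then $d(u,v)\ge t2^{i-3}$, which also holds for $i=0$ because $d(u,v)\ge1$. Hence
$$\frac{U(u,v)}{d(u,v)}\le\frac{32(2D+1)}{t}\le\frac{96D}{t}.$$

(b) Let $u\neq v$ and $\lambda=d(u,v)$. If $2^{i(u,v)-3}\le\lambda$, then $U(u,v)\le32(2D+1)\lambda$. This covers the case $i(u,v)=0$.

Now consider a scale $i$ with $2^{i-3}>\lambda$. For every $t\in(\lambda/2^{i-3},1]$, the ball $B(v,tg_i/4)$ contains $u$. By Theorem 3(b), $P_i$ separates $u$ from $v$ with probability at most
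$$1-(\pi_v^i)^t\le t\ln(1/\pi^i_v).$$
Letting $t$ decrease to $\lambda/2^{i-3}$ and summing over the scales, we obtain
$$E[U(u,v)]\le32(2D+1)\lambda+\sum_{i=1}^N(2D+1)2^{i+2}\,\frac{\lambda}{2^{i-3}}\,\ln\frac1{\pi^i_v}.$$
By (5), the sum is at most $32(2D+1)\lambda\ln(1/p_v)$. Finally, $32(2D+1)\le 96D$. □

For $0<p\le1$, let $R_X(p)$ be the least $D$ such that some random set of ultrametric distortion at most $D$ contains every point with probability at least $p$.

**Corollary 14.** *Let $1/n\le p\le1$ and $t\in(0,1]$.*

1. *$R_X(p^t)\le96\,R_X(p)/t$.*
2. *One can sample in polynomial time a dominating ultrametric on $X$ with expected distortion at most $96\,R_X(p)\,(1+\ln(1/p))$.*
3. *One can build in expected polynomial time a distance oracle with stretch $96\,R_X(p)/t$, constant query time, and expected size $O(np^{-t})$ words.*

*Proof.* Use the least $D$ for which LP($D$) is feasible with $m_{v,0}\ge p$ for all $v$. Then $D\le R_X(p)$, and the proof of Theorem 13 applies. Call $v$ *good* for $U$ if the event in Theorem 13(a) holds. The good points form a set of ultrametric distortion at most $96D/t$, which proves part 1. Part 2 is Theorem 13(b).

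For part 3 we follow the construction of [11]. Sample independent ultrametrics $U_1,U_2,\dots$, and let $j(v)$ be the first index for which $v$ is good. Then $E[j(v)]\le p^{-t}\le n$.

Store the restriction of $U_j$ to $\{v:j(v)\ge j\}$ as a tree of linear size with constant-time lowest-common-ancestor queries. Each point $v$ stores $j(v)$ and pointers to its leaves in the first $j(v)$ trees. The total size is $O(\sum_vj(v))$. Answer a query $(u,v)$ with $U_j(u,v)$ for $j=\min\{j(u),j(v)\}$. □

**Remark:** A uniformly random singleton shows that $R_X(1/n)=1$ for every metric. For $p=1/n$, parts 1 and 3 are the nonlinear Dvoretzky theorem and the distance oracle of [11], and part 2 is the $O(\log n)$ bound of [6], all up to constants. The lower bounds of [1] therefore show that the factor $1/t$ in part 1 cannot be improved in general.

If $X$ is a union of $k$ sets of ultrametric distortion at most $D$, where $2\le k\le n$, then $R_X(1/k)\le D$. Such a space has a subset of size $nk^{-t}$ and distortion $O(D/t)$. It also embeds into a random ultrametric with expected distortion $O(D\log k)$. The algorithm does not need to be given the $k$ sets.

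## 5. Remarks and Open Questions

The geometric rounding, applied to dilated vectors, determines the approximability of the padded decomposition problem exactly. Chaining the relaxations extends the guarantee to any number of scales and gives a constant-factor approximation for metric Ramsey subsets in ultrametrics. The relaxation also shows that the familiar trade-off between distortion $1/t$ and density $n^{-t}$ persists when $1/n$ is replaced by any probability that the given space achieves.

Our clusters are bounded in radius. If they are bounded in diameter instead, the algorithms still compete with the optimum, but may return clusters of twice the allowed diameter. Lemma 4 derandomizes the guarantee of the rounding. It does not produce a threshold vector for the geometric rounding itself.

Three questions remain. The first is the exact approximation threshold for the metric Ramsey problem, which lies between 2 and 24. The second is whether the factor 2 for one scale extends to arbitrary lists of scales. Theorem 6(a) gives $2b/(b-1)$ when consecutive radii grow by a factor of at least $b>1$. The third is whether a constant-factor approximation with no loss in size exists when the target is Hilbert space, as in the original question of [2].
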